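\documentclass[acmsmall,nonacm]{acmart}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newcommand{\sleeping}{\textsf{SLEEPING}}
\newcommand{\local}{\textsf{LOCAL}}
\newcommand{\olocal}{\textsf{O-LOCAL}}
\newcommand{\ID}{\textrm{ID}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Randomized Network Decomposition and High-Degree Coloring in a Constant Number of Awake Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \sleeping{} variant of the \local{} model, a node pays only for the rounds in which it is awake. Randomized algorithms with $O(\log\log n)$ awake rounds per node are known for $(\Delta+1)$-coloring and for maximal independent set, by arguments specific to each problem. For the class \olocal{} of sequential greedy problems, which contains both, the best known bound is $O(\sqrt{\log n}\,\log^* n)$. It is deterministic, and it relies on a network decomposition. We show that, with randomization, network decomposition needs only a \emph{constant} number of awake rounds: every $n$-node graph can be decomposed into clusters of radius at most $\log n$, with $O(\log^4 n)$ colors, in $O(\log n)$ rounds, while no node is awake more than $18$ times. It follows that every \olocal{} problem can be solved with worst-case awake complexity $O(\log\log n)$ in polylogarithmically many rounds. The same technique gives constant awake complexity for $(\Delta+1)$-coloring when $\Delta$ is known and exceeds a constant multiple of $\log^{24}n$, and for coloring graphs of chromatic number $\chi$ with $O(\chi\log n+\log^3 n)$ colors. All algorithms assume that $n$ is known, and are correct with high probability.
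\end{abstract}

\maketitle

\section{Introduction}

The \sleeping{} model~\cite{CGP20} measures the energy used by a distributed algorithm. We work in its \local{} version. The network is a graph $G=(V,E)$ with at most $n$ nodes, where $n$ is known to all nodes. Each node $v$ has a unique identifier $\ID(v)$ and private random bits, and $N(v)$ denotes its set of neighbors. Rounds are synchronous, and there is no bound on message size or on local computation. All nodes are awake in the first round. Whenever a node is awake, it chooses the next round in which it will be awake, and it sleeps until then. A message crosses an edge only in a round in which both endpoints are awake. The \emph{round complexity} counts all rounds of the execution. The \emph{awake complexity} is the largest number of rounds in which a single node is awake, so it always refers to the worst case over the nodes.

Our bounds on both complexities hold in every execution. The outputs are correct \emph{with high probability} (w.h.p.), that is, with probability at least $1-n^{-c}$ for any prescribed constant~$c$. Unspecified constants may depend on~$c$. Logarithms are in base~$2$.

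\subsection{Our Results}

Dufoulon, Fraigniaud, Rabie and Zheng~\cite{DFRZ24} solved $(\Delta+1)$-coloring, in graphs of maximum degree $\Delta$, with awake complexity $O(\log\log n)$. The same bound was known for maximal independent set (MIS)~\cite{DMP23}. They asked whether coloring can be done with less, and whether $\log\log n$ could be a lower bound for a large class of local problems. Their algorithm has three phases. The middle one reduces the degree to $\mathrm{poly}\log n$ by exploiting the structure of coloring, and the last one works for any greedy problem. We show that the middle phase has a substitute that does not depend on the problem, and that costs only $O(1)$ awake rounds.

A \emph{network decomposition} with $C$ colors and radius $R$ is a partition of $V$ into clusters, each with a color in $\{1,\dots,C\}$, such that adjacent clusters have different colors, and the subgraph induced by each cluster has a spanning BFS tree of depth at most~$R$. Each node must output its color, together with its root, its parent and its depth in that tree.

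\begin{theorem}\label{thm:decomposition}
There is a randomized algorithm that, in every graph, computes w.h.p.\ a network decomposition with $O(\log^4 n)$ colors and radius $\log n$, with
\begin{itemize}
\item awake complexity at most $18$;
\item round complexity $O(\log n)$.
\end{itemize}
\end{theorem}

The class \olocal{}~\cite{BM21,BFOR24} is defined as follows. Given an acyclic orientation of $G$, the \emph{descendants} of $v$ are the other nodes reachable from $v$ by directed paths. A problem is in \olocal{} if there is a rule that computes the output of $v$ from the oriented subgraph induced by $v$ and its descendants, the inputs of these nodes, and the outputs of the descendants, and that gives a valid solution for every acyclic orientation. The class contains MIS and $(\deg+1)$-list-coloring. It also contains Grundy coloring, the problem of finding a proper coloring in which every node of color $i$ has neighbors of all colors $1,\dots,i-1$.

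\begin{theorem}\label{thm:greedy}
Every problem in \olocal{} can be solved w.h.p., in every graph, by a randomized algorithm with awake complexity $O(\log\log n)$ and round complexity $O(\log^5 n)$.
\end{theorem}

For several coloring problems, the awake complexity can be kept constant.

\begin{theorem}\label{thm:coloring}
Each of the following problems can be solved w.h.p.\ by a randomized algorithm with awake complexity $O(1)$ and round complexity $O(\log^2 n)$.
\begin{itemize}
\item[(a)] Properly coloring any graph with $O(\chi\log n+\log^3 n)$ colors, where $\chi$ is its chromatic number, which the nodes need not know.
\item[(b)] List-coloring, when the list $L_v$ of every node $v$ satisfies $\deg(v)\le(1-\delta)|L_v|$ and $|L_v|\ge A\log^8 n$. Here $\delta\in(0,1)$ is any fixed constant, and $A$ is a large enough constant depending on $\delta$.
\item[(c)] $(\Delta+1)$-coloring, when the nodes know $\Delta$ and $\Delta\ge A'\log^{24}n$, for a large enough constant~$A'$.
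\end{itemize}
\end{theorem}

By (b) and (c), every graph of known maximum degree $\Delta$ can be colored with $\Delta+O(\log^{24}n)$ colors with constant awake complexity. We have not optimized the exponents.

\subsection{Related Work}

Network decompositions were introduced in~\cite{AGLP89}. In the \local{} model, $O(\log n)$ colors and radius $O(\log n)$ can be achieved in $O(\log^2n)$ randomized rounds~\cite{LS93,EN16}, and polylogarithmic radius can force $\Omega(\log n/\log\log n)$ colors~\cite{LS93}. A constant number of rounds suffices for $O(n^{\varepsilon})$ colors, for any constant $\varepsilon>0$~\cite{BEG15}. To our knowledge, this was also the smallest number of colors known with constant awake complexity. Sleeping is essential in Theorem~\ref{thm:decomposition}. On a tree, the color of a node and the parity of its depth form a proper coloring with polylogarithmically many colors, and this needs $\Omega(\log n/\log\log n)$ rounds by Linial's high-girth argument~\cite{Linial92}.

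In the \sleeping{} model, Barenboim and Maimon~\cite{BM21} showed that $O(\log n)$ awake rounds suffice for every decidable problem, and $O(\log\Delta+\log^*n)$ for every problem in \olocal. The work closest to ours is by Balliu, Fraigniaud, Olivetti and Rabie~\cite{BFOR24}. They compute a decomposition with $2^{O(\sqrt{\log n})}$ colors, and thereby solve every \olocal{} problem, with awake complexity $O(\sqrt{\log n}\,\log^*n)$ in polynomially many rounds. Theorem~\ref{thm:greedy} improves both complexities exponentially, but it uses randomization, whereas their algorithm is deterministic. The earlier $O(\log\log n)$ bounds concern MIS~\cite{DMP23} and $(\deg+1)$-list-coloring~\cite{DFRZ24}. For problems (b) and (c) of Theorem~\ref{thm:coloring}, the best awake complexity we are aware of is the $O(\log^*n)$ inherited from the \local{} algorithms of~\cite{SW10,HNT21,HKNT22}.

We use several known ideas. Following the largest nearby label is the basis of the decomposition of Linial and Saks~\cite{LS93}. Our main lemma combines the bound on the number of records that underlies Cohen's least-element lists~\cite{Cohen97} with a sampling argument in the style of Clarkson~\cite{Clarkson95}. The schedules for communicating along a tree, and for processing color classes in order, come from~\cite{BM21,BFOR24}. The proof of Theorem~\ref{thm:coloring}(b) uses random partitions of nodes and colors~\cite{CFGUZ19}, min-wise hashing~\cite{Broder97}, and sampled palettes~\cite{ACK19}.

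\section{Network Decomposition}\label{sec:decomposition}

We prove Theorem~\ref{thm:decomposition} with an algorithm in three phases.
\begin{itemize}
\item In the first phase, every node listens in one random round and speaks in a later one. These transmissions form long chains, through which every node obtains a sequence of $T$ \emph{leaders}. We show that, at all but $O(\log n)$ positions of its sequence, a node has few relevant neighbors with a larger leader than its own, whatever its degree.
\item In the second phase, every node selects one of its leaders and a color, so that adjacent nodes of the same color select the same leader.
\item In the third phase, every leader learns the monochromatic components that selected it, and decomposes them by a sequential algorithm.
\end{itemize}

The first phase is Algorithm~\ref{alg:leaders}. Its rounds are called \emph{slots}, and are numbered $0,\dots,T+2$. We set
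\[
M=T(T+1),
\]
which is the number of possible triples $(b(v),i(v),j(v))$. A node $v$ is named in messages by the pair $(\rho(v),\ID(v))$. We write $u\succ v$ for the lexicographic order on these pairs, and maxima refer to this order. Nobody speaks in slot~$0$. Each node is awake in at most $5$ slots, including slot~$0$.

\begin{algorithm}[tb]
\DontPrintSemicolon
\caption{Computing $T$ leaders. Code of node $v$.}\label{alg:leaders}
draw a uniform \emph{rank} $\rho(v)\in\{1,\dots,n^{c+3}\}$ and a uniform \emph{side} $b(v)\in\{0,1\}$\;
draw $(i(v),j(v))$ uniformly among the pairs of integers with $0\le i<j\le T$\;
\textbf{in slot} $i(v)$, wake up and listen\;
$m(v)\gets\max\bigl(\{v\}\cup\{m(w): w\in N(v),\ b(w)=b(v),\ j(w)=i(v)\}\bigr)$\;
\lIf{$m(v)\ne v$}{take as parent a neighbor $w$ attaining this maximum}
\textbf{in slot} $j(v)$, wake up and send $(b(v),m(v))$ to all neighbors\;
\textbf{in slot} $T+1$, wake up and exchange $(\ID(v),b(v),j(v),m(v))$ with all neighbors\;
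\For{$t=1$ \KwTo $T$}{
$\lambda_t(v)\gets\max\bigl(\{v\}\cup\{m(w): w\in N(v),\ b(w)\ne b(v),\ j(w)<t\}\bigr)$\;
}
\textbf{in slot} $T+2$, wake up and exchange $\lambda_1(v),\dots,\lambda_T(v)$ with all neighbors\;
\end{algorithm}

We call $\lambda_t(v)$ the \emph{leader of $v$ at index $t$}. Note that each side relays the leaders of the other side. A neighbor $u$ of $v$ is a \emph{rival of $v$ at index $t$} if $b(u)=b(v)$ and $\lambda_t(u)\succ\lambda_t(v)$. An index $t\in\{1,\dots,T\}$ is \emph{bad} for $v$ if $v$ has at least $M$ rivals at~$t$, and \emph{good} otherwise. All our results rest on the following lemma.

\begin{lemma}\label{lem:main}
There is an integer $K=\Theta(\log n)$, independent of $G$ and $T$, such that w.h.p.\ every node has at most $K$ bad indices.
\end{lemma}

\begin{proof}
The ranks are distinct with probability at least $1-n^{-c-1}$. We condition on this event, so that $\succ$ is a uniformly random order, independent of the triples. Fix a node $v$, and condition also on its side, say $b(v)=0$. Call the nodes of side $1$ \emph{relays}. For every node $u$, of either side, and every $t\in\{1,\dots,T+1\}$, let
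\[
y_t(u)=\max\bigl(\{u\}\cup\{m(w): w\in N(u)\text{ is a relay and } j(w)<t\}\bigr).
\]
If $b(u)=0$ and $t\le T$, then $y_t(u)=\lambda_t(u)$. Let $X_t$ be the indicator of $y_{t+1}(v)\succ y_t(v)$, and let $X=\sum_{t=1}^T X_t$. We show that $X$ is small, and that many bad indices would make it large.

\emph{The leader of $v$ rarely changes.} Fix all the triples. By induction on $j(w)$, each $m(w)$ is the maximum of a set of nodes that depends only on the triples. Hence $y_t(v)=\max S_t$ for sets $S_1\subseteq\dots\subseteq S_{T+1}$ that do not depend on the ranks. List the nodes of $S_{T+1}$ in order of first appearance in these sets, breaking ties by identifier. Call a node a \emph{record} if it is larger than all nodes before it in the list. If $X_t=1$, then $S_{t+1}\setminus S_t$ contains a record. For a uniformly random order, the events ``the $r$-th node is a record'' are independent, and have probability $1/r$. Therefore
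\begin{equation}\label{eq:records}
\E\bigl[2^X\bigr]\le\prod_{r=1}^n\Bigl(1+\frac1r\Bigr)=n+1.
\end{equation}

\emph{Many rivals make a change likely.} We now reveal the ranks first, and then the relays, in the order in which they speak. A node $w$ is \emph{exposed at $t$} if it is a relay with $j(w)<t$. Let $\F_t$ consist of all the ranks, the set of nodes exposed at $t$, and their triples. An exposed node computes its value $m$ from relays that speak earlier, so $\F_t$ determines $y_t(u)$ for every node~$u$. In particular, $\F_{t+1}$ determines $X_t$. Given $\F_t$, the triples of the unexposed nodes other than $v$ are independent. Each is uniform over the at most $M$ triples that are not of the form $(1,i,j)$ with $j<t$.

Let $U_t$ be the set of neighbors $u$ of $v$ that are unexposed at $t$ and satisfy $y_t(u)\succ y_t(v)$. Let $Z_t$ be the indicator of $|U_t|\ge M$, and let $Z=\sum_{t=1}^TZ_t$. The set $U_t$ is determined by $\F_t$. Nodes of side $0$ are never exposed, so $U_t$ contains all rivals of $v$ at $t$. Thus $v$ has at most $Z$ bad indices.

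For each $u\in U_t$, we choose a slot $i_u<t$ as a function of $\F_t$. If $y_t(u)=u$, let $i_u=0$. Otherwise $y_t(u)=m(w)$ for some exposed neighbor $w$ of $u$, and we let $i_u=j(w)$. If the triple of $u$ is $(1,i_u,t)$, then
\[
y_{t+1}(v)\succeq m(u)\succeq y_t(u)\succ y_t(v),
\]
and so $X_t=1$. Given $\F_t$, each $u\in U_t$ has this triple independently, with probability at least $1/M$. Hence, when $Z_t=1$,
\[
\Pr[X_t=1\mid\F_t]\ge1-(1-1/M)^M\ge\tfrac12,
\qquad\text{and thus}\qquad
\E\bigl[2^{-X_t}\mid\F_t\bigr]\le\tfrac34.
\]
It follows that $\E[(4/3)^{Z_t}2^{-X_t}\mid\F_t]\le1$ in all cases. Taking conditional expectations for $t=T,\dots,1$ in turn gives
\begin{equation}\label{eq:sampling}
\E\bigl[(4/3)^Z\,2^{-X}\bigr]\le1.
\end{equation}

By \eqref{eq:records}, \eqref{eq:sampling} and the Cauchy--Schwarz inequality, $\E[(4/3)^{Z/2}]\le\sqrt{n+1}$. Markov's inequality gives $\Pr[Z>K]\le\sqrt{n+1}\,(3/4)^{K/2}$, which is at most $n^{-c-2}$ for a suitable $K=\Theta(\log n)$. A union bound over $v$ completes the proof.
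\end{proof}

In a \emph{consultation}, every node sends a request to each of its leaders. Each leader receives all the requests addressed to it, and then returns an individual answer to each sender.

\begin{lemma}\label{lem:consult}
After Algorithm~\ref{alg:leaders}, a consultation can be performed in $O(T)$ rounds, with awake complexity at most~$6$.
\end{lemma}

\begin{proof}
If $w'$ is the parent of $w$, then $m(w')=m(w)$ and $j(w')=i(w)<j(w)$. So the parent pointers form a forest, and each node $w$ lies in the tree rooted at $m(w)$. If $s\ne v$ is a leader of $v$, then $v$ knows a neighbor $w$ with $m(w)=s$. In a first round all nodes are awake, and $v$ hands its request for $s$ to such a neighbor.

The slots are then replayed in the order $T,\dots,1$. Each node $w$ receives the requests held by its children in slot $j(w)$, and passes all its requests to its parent, if any, in slot $i(w)$. The roots now hold all the requests, and compute the answers. These travel down the trees while the slots are replayed in the order $1,\dots,T$. They are delivered in a last round in which all nodes are awake. Each node is awake in at most $1+2+2+1$ rounds.
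\end{proof}

We describe the second phase in a form that also serves for Theorem~\ref{thm:coloring}(a). Let $T=K+\lceil(c+2)\log n\rceil$, so that $M=O(\log^2n)$. For each side $b$, index $t$ and leader $s$, the \emph{group} $g=(b,t,s)$ consists of the nodes $v$ with $b(v)=b$ and $\lambda_t(v)=s$.

In one consultation, the leader of each group $g$ learns the subgraph induced by~$g$. From this subgraph it computes an integer $q_g\ge2M$ and a map $f_g:g\to\{0,\dots,q_g-1\}$, both specified later. It draws a uniform shift $x_g\in\{0,\dots,q_g-1\}$, independently for each group, and returns to each $v\in g$ the \emph{proposal}
\[
p_t(v)=(f_g(v)+x_g)\bmod q_g.
\]
In one more round, neighbors exchange their proposals. Node $v$ then selects the least index $t(v)=t$ such that no rival $u$ of $v$ at $t$ has $p_t(u)=p_t(v)$. It takes the color
\[
\varphi(v)=\bigl(b(v),\,t(v),\,p_{t(v)}(v)\bigr).
\]

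\begin{lemma}\label{lem:select}
W.h.p., $t(v)$ exists for every node $v$. If $u$ and $v$ are adjacent and $\varphi(u)=\varphi(v)$, then they are in the same group $g$ at index $t(u)=t(v)$, and $f_g(u)=f_g(v)$.
\end{lemma}

\begin{proof}
Fix an outcome of Algorithm~\ref{alg:leaders} satisfying Lemma~\ref{lem:main}, and let $t$ be good for $v$. The rivals of $v$ at $t$ are outside the group of $v$, so $p_t(v)$ is independent of their proposals. It is uniform over at least $2M$ values, and there are fewer than $M$ rivals. Hence index $t$ is rejected with probability at most $1/2$. Different indices use different shifts, so all good indices are rejected with probability at most $2^{-(T-K)}\le n^{-c-2}$.

Now let $u$ and $v$ be adjacent, with $\varphi(u)=\varphi(v)=(b,t,p)$. If their leaders at $t$ were different, one of the two nodes would be a rival of the other with the same proposal, and the other would have rejected $t$. So they are in the same group $g$. They share the shift $x_g$, and thus $f_g(u)=f_g(v)$.
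\end{proof}

For Theorem~\ref{thm:decomposition}, take $f_g=0$ and $q_g=2M$. Then $\varphi$ has at most $4TM=O(\log^3n)$ values. By Lemma~\ref{lem:select}, all nodes of a connected component of a color class have the same leader at their selected index.

The third phase is one consultation. Each node $v$ sends $\varphi(v)$ and its list of neighbors to $\lambda_{t(v)}(v)$. Every monochromatic component is then entirely known to one leader, which decomposes it by sequential ball carving~\cite{LS93}, as follows.

The leader picks an available node $x$. Let $B_r$ be the ball of radius $r$ around $x$ in the subgraph induced by the available nodes, and take the least $r$ with $|B_{r+1}|\le2|B_r|$. Then $r\le\log n$. The ball $B_r$ becomes a cluster, the nodes of $B_{r+1}\setminus B_r$ are postponed, and all of $B_{r+1}$ becomes unavailable. This is repeated until no node is available. The resulting clusters are pairwise non-adjacent, and contain at least half of the nodes. They receive one \emph{subcolor}, and the process restarts on the postponed nodes with a new subcolor. At most $1+\log n$ subcolors are used.

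The leader returns to each node its subcolor, and its root, parent and depth in a BFS tree of its cluster. The final color of $v$ is the pair formed by $\varphi(v)$ and its subcolor. This is a decomposition with $O(\log^4n)$ colors and radius $\log n$. The algorithm takes $O(T)=O(\log n)$ rounds, and each node is awake in at most $5+(6+1)+6=18$ of them. This proves Theorem~\ref{thm:decomposition}.
\qed

\section{Greedy Problems}

Theorem~\ref{thm:greedy} follows from Theorem~\ref{thm:decomposition} and the next lemma, applied with $C=O(\log^4n)$ and $R=\log n$. The lemma is Theorem~9 of~\cite{BFOR24}, except that its round complexity is expressed in terms of the radius. We include the proof for this reason.

\begin{lemma}[after Theorem~9 in~\cite{BFOR24}]\label{lem:greedy}
Given a network decomposition with $C\ge2$ colors and radius $R\ge1$, every \olocal{} problem can be solved with awake complexity $O(\log C)$ and round complexity $O(CR)$.
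\end{lemma}

\begin{proof}
In a first round, neighbors exchange their colors and identifiers. Each edge is oriented towards the endpoint with the smaller pair (color, identifier). This orientation is acyclic. We process an interval $I$ of colors recursively, starting with $\{1,\dots,C\}$. Nodes whose color is outside $I$ sleep meanwhile.

If $|I|>1$, we first process the lower half of $I$. Then all nodes with a color in $I$ wake up for one round, in which those of the lower half send everything they know to their neighbors. Finally, we process the upper half.

If $|I|=1$, every cluster of that color gathers the knowledge of its members at its root. The root applies the greedy rule to the members in order of increasing identifier, and sends everything it knows back to them. This takes $O(R)$ rounds. Since each node knows its depth, it knows when to talk to its parent and to its children, and it is awake in $O(1)$ of these rounds.

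Every node hears from each neighbor of smaller color after that neighbor is processed, and before it is processed itself. By induction on the color, a root therefore knows all descendants of a member, with their edges, inputs and outputs, when it applies the rule to that member. Each color lies in $O(\log C)$ intervals, and there are $O(C)$ intervals in total.
\end{proof}

\section{Distributed Coloring}

This section proves Theorem~\ref{thm:coloring}. For part~(a), run the first two phases of Section~\ref{sec:decomposition}, letting $f_g$ be an optimal proper coloring of $G[g]$, and $q_g=\max\{\chi(G[g]),2M\}$. By Lemma~\ref{lem:select}, $\varphi$ is w.h.p.\ a proper coloring. It has at most $2T\max\{\chi,2M\}=O(\chi\log n+\log^3n)$ values, as claimed.

\subsection{List-Coloring with Slack}

In part~(b) we cannot afford a new palette for each index. Instead, every node divides its list among its $T$ leaders. We arrange that nodes with nearly the same leaders divide their lists in nearly the same way. A leader can then color nodes greedily from its share, with little interference from other leaders. Set
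\[
\eta=\frac\delta8,\qquad
k=\Bigl\lceil\frac{(c+2)\ln n}{\eta}\Bigr\rceil,\qquad
\varepsilon=\frac{\eta^2}{16k},\qquad
T=\Bigl\lceil\frac{4K}\varepsilon\Bigr\rceil,\qquad
\ell=\frac{4kMT}{\varepsilon\eta},
\]
where again $M=T(T+1)$. Then $T=\Theta(\log^2n)$ and $\ell=\Theta(\log^8n)$. We choose $A$ so that $\delta A\log^8n\ge\ell$.

Run Algorithm~\ref{alg:leaders}, and fix an outcome satisfying Lemma~\ref{lem:main}. We first color side~$0$. In one round, the nodes of side $1$ then remove the colors of their colored neighbors from their lists, and we color side $1$ in the same way. A colored neighbor removes at most one color, so the list size of a node always exceeds its number of uncolored neighbors by at least $\delta$ times its original list size. It is thus enough to color the subgraph $H$ induced by one side, assuming
\begin{equation}\label{eq:slack}
d_v\le(1-\delta)|L_v|\qquad\text{and}\qquad|L_v|\ge\ell,
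\end{equation}
where $d_v$ is the degree of $v$ in $H$. In the rest of this subsection, neighbors are taken in~$H$.

Two neighbors are \emph{close} if their leaders differ at no more than $\varepsilon T$ indices. A neighbor $u$ \emph{dominates} $v$ if it is a rival of $v$ at $\varepsilon T/2$ or more indices. An index $t$ is \emph{usable} for $v$ if at most $(\varepsilon/\eta)d_v$ close neighbors $u$ of $v$ have $\lambda_t(u)\ne\lambda_t(v)$. Node $v$ can check these conditions, since it knows the leaders of its neighbors.

\begin{lemma}\label{lem:close}
If two neighbors are not close, then one of them dominates the other. Every node is dominated by at most $4M/\varepsilon$ neighbors, and has at least $(1-\eta)T$ usable indices.
\end{lemma}

\begin{proof}
At every index where the leaders of two neighbors differ, one of them is a rival of the other. This gives the first claim. Since $K\le\varepsilon T/4$, a neighbor that dominates $v$ is a rival of $v$ at $\varepsilon T/4$ or more good indices. There are at most $TM$ pairs formed by a good index and a rival at that index, which gives the second claim. Finally, there are at most $\varepsilon Td_v$ pairs $(u,t)$ such that $u$ is close to $v$ and $\lambda_t(u)\ne\lambda_t(v)$. Each unusable index accounts for more than $(\varepsilon/\eta)d_v$ of them, which gives the third claim.
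\end{proof}

The graph $H$ is colored in three steps.
\begin{enumerate}
\item \emph{Dividing the lists.} Each leader $s$ draws an independent uniform priority $h(t,s,a)\in[0,1]$ for every index $t$ and every color $a$ about which it is asked. In one consultation, each node $v$ learns $h(t,\lambda_t(v),a)$ for all $t$ and all $a\in L_v$. The \emph{owner} $o_v(a)$ is the pair $(t,\lambda_t(v))$ for which this priority is least. Let $L_v^t$ be the set of colors $a\in L_v$ whose owner $o_v(a)$ has index~$t$.

\item \emph{Sampling.} Each node $v$ draws a usable index $\tau(v)$ uniformly. Its \emph{home} is the pair $(\tau(v),\lambda_{\tau(v)}(v))$. It draws $k$ \emph{candidates} from $L_v^{\tau(v)}$, independently and uniformly. In one round, neighbors exchange their homes and candidates. Node $v$ \emph{discards} each of its candidates that was also drawn by a neighbor $u$ with a different home, where $u$ is close to $v$ or dominates~$v$.

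\item \emph{Coloring.} In one consultation, each node sends its home, its remaining candidates and its list of neighbors to the leader of its home. For each home, the leader goes through the nodes with that home in order of increasing identifier. It gives each node its first remaining candidate that has not been given to a neighbor with the same home.
\end{enumerate}

These steps take $O(T)$ rounds and have awake complexity $O(1)$. Two neighbors never receive the same color. If they have the same home, this is ensured by their leader. Otherwise, by Lemma~\ref{lem:close}, at least one of them has discarded all their common candidates. It remains to prove the following.

\begin{lemma}\label{lem:success}
W.h.p., every node of $H$ receives a color.
\end{lemma}

\begin{proof}
We apply Chernoff bounds to sums of independent variables with values in $[0,k]$. In each application, the allowed deviation is at least a constant fraction of the bound on the mean, and at least $\varepsilon\ell/T$. Each such bound thus fails with probability $\exp(-\Omega(\varepsilon\ell/(kT)))=\exp(-\Omega(\log^4n))$.

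\emph{The division of the lists.} Each color of $L_v$ lies in $L_v^t$ with probability $1/T$, independently of the other colors. So w.h.p., for all $v$ and $t$,
\begin{equation}\label{eq:share}
|L_v^t|\ge(1-\eta)|L_v|/T.
\end{equation}
For close neighbors $u$ and $v$, let
\[
D_t(u,v)=\{a\in L_u\cap L_v^t: o_u(a)\ne o_v(a)\}.
\]
A color $a\in L_u\cap L_v$ lies in $D_t(u,v)$ with probability at most $1/T$. Suppose in addition that $\lambda_t(u)=\lambda_t(v)$. Among the pairs $(t',\lambda_{t'}(u))$ of $u$, let $z\le\varepsilon T$ be the number that are not pairs of~$v$. For $a$ to lie in $D_t(u,v)$, the least priority among the $T$ pairs of $v$ must be at index $t$, and the least priority among all $T+z$ pairs must be at one of the $z$ extra pairs. This has probability $\frac1T\cdot\frac z{T+z}\le\varepsilon/T$. Different colors are independent, so w.h.p., for all close neighbors $u,v$ and all $t$,
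\begin{equation}\label{eq:disputed}
|D_t(u,v)|\le
\begin{cases}
2\varepsilon|L_u|/T&\text{if }\lambda_t(u)=\lambda_t(v),\\
2|L_u|/T&\text{otherwise.}
\end{cases}
\end{equation}
Fix priorities satisfying \eqref{eq:share} and \eqref{eq:disputed}. The draws of different nodes in Step~2 are independent. By Lemma~\ref{lem:close} and \eqref{eq:share}, a given candidate of $u$ equals a given color with probability at most
\begin{equation}\label{eq:candidate}
\frac1{(1-\eta)T}\cdot\frac T{(1-\eta)|L_u|}\le\frac2{|L_u|}.
\end{equation}

\emph{The blocked colors.} Fix a node $v$, condition on $\tau(v)=t$, and let $\mu=|L_v|/T$. Call a color of $L_v^t$ \emph{blocked} if it is
\begin{itemize}
\item[(i)] given to a neighbor of $v$ with the same home and a smaller identifier, or
\item[(ii)] drawn by a close neighbor of $v$ with a different home, or
\item[(iii)] drawn by a neighbor that dominates $v$.
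\end{itemize}
Node $v$ receives a color whenever one of its candidates is not blocked. Moreover, the set of blocked colors does not depend on the candidates of $v$. Indeed, nodes with the same home as $v$ discard nothing because of $v$, and those with smaller identifiers are colored before~$v$. We now count the blocked colors of each type.

The number of colors of type (i) is at most the number of neighbors $u$ with $\tau(u)=t$. By \eqref{eq:slack}, the expectation of the latter is at most $(1-\delta)\mu/(1-\eta)\le(1-\delta+2\eta)\mu$. So it is w.h.p.\ at most $(1-\delta+3\eta)\mu$.

Let $a$ be a color of type (ii), drawn by $u$. Then $o_u(a)$ is the home of $u$, and $o_v(a)$ is the home of $v$, so $a\in D_t(u,v)$. Let $Y_u\in[0,k]$ be the number of candidates of $u$ that lie in $D_t(u,v)$. By \eqref{eq:disputed} and \eqref{eq:candidate}, we have $\E[Y_u]\le4k\varepsilon/T$ if $\lambda_t(u)=\lambda_t(v)$, and $\E[Y_u]\le4k/T$ otherwise. Since $t$ is usable for $v$,
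\[
\sum_{u\text{ close to }v}\E[Y_u]\le\frac{4k}T\Bigl(\varepsilon+\frac\varepsilon\eta\Bigr)d_v\le\frac{8k\varepsilon}\eta\,\mu=\frac{\eta\mu}2.
\]
The variables $Y_u$ are independent, so w.h.p.\ at most $\eta\mu$ colors have type (ii).

By Lemma~\ref{lem:close}, at most $4kM/\varepsilon=\eta\ell/T\le\eta\mu$ colors have type (iii).

In total, w.h.p.\ at most $(1-\delta+5\eta)\mu=(1-3\eta)\mu$ colors are blocked. In that case, by \eqref{eq:share}, each candidate of $v$ is blocked with probability at most $(1-3\eta)/(1-\eta)\le1-\eta$, independently of the others. So all of them are blocked with probability at most $e^{-\eta k}\le n^{-c-2}$. A union bound over $v$ completes the proof.
\end{proof}

This proves Theorem~\ref{thm:coloring}(b).

\subsection{$(\Delta+1)$-Coloring}

For part~(c) we use the algorithm of Halld\'orsson, Nolin and Tonoyan~\cite{HNT21}, whose \local{} version was incorporated in~\cite{HKNT22}. All its steps take $O(1)$ rounds, except for two calls to a list-coloring procedure named \textsc{SlackColor}. Its analysis uses only that these calls color the participating nodes properly from their current lists. In other words, it is the following reduction.

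\begin{lemma}[Algorithm~3 and proof of Theorem~3 in~\cite{HNT21}]\label{lem:HNT}
There is a constant $\beta>0$ such that, when $\Delta\ge\log^4n$ is known to the nodes, $(\Delta+1)$-coloring can be solved w.h.p.\ by $O(1)$ rounds of the \local{} model together with two list-coloring calls on induced subgraphs. W.h.p., in each call, every participating node $v$ with $d_v$ participating neighbors has a list of size at least $d_v+\beta\max\{d_v,\Delta^{1/3}\}$.
\end{lemma}

All nodes stay awake during the $O(1)$ rounds of the reduction. In each of the two calls, the lists satisfy $d_v\le(1-\delta)|L_v|$ with $\delta=\beta/(1+\beta)$. They also satisfy $|L_v|\ge\beta\Delta^{1/3}\ge A\log^8n$, provided that $\Delta\ge A'\log^{24}n$ with $A'=\max\{1,(A/\beta)^3\}$. We can therefore serve both calls with the algorithm of part~(b), while the other nodes sleep. The awake complexity is $O(1)$ and the round complexity is $O(\log^2n)$. This completes the proof of Theorem~\ref{thm:coloring}.
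\qed

\section{Conclusion}

With randomization, a network decomposition with polylogarithmic parameters costs a constant number of awake rounds. As a result, the $O(\log\log n)$ bound of~\cite{DMP23,DFRZ24} holds for the whole class \olocal, so an $\Omega(\log\log n)$ lower bound of the kind asked for in~\cite{DFRZ24} would be tight for any problem in that class. We prove no such lower bound, and we do not improve the awake complexity of $(\Delta+1)$-coloring when $\Delta$ is small.

The only non-constant cost in Theorem~\ref{thm:greedy} is that of visiting polylogarithmically many color classes in order. Is this cost necessary for some \olocal{} problem, such as Grundy coloring? Does the theorem extend to greedy rules that look at distance two or more? Finally, our consultations use large messages. Can Theorem~\ref{thm:decomposition} be achieved with messages of $O(\log n)$ bits?

\begin{thebibliography}{99}

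\bibitem{ACK19}
S.~Assadi, Y.~Chen, and S.~Khanna.
Sublinear algorithms for $(\Delta+1)$ vertex coloring.
In \emph{SODA}, 2019.

\bibitem{AGLP89}
B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin.
Network decomposition and locality in distributed computation.
In \emph{FOCS}, 1989.

\bibitem{BFOR24}
A.~Balliu, P.~Fraigniaud, D.~Olivetti, and M.~Rabie.
Solving sequential greedy problems distributedly with sub-logarithmic energy cost.
arXiv:2410.20499, 2024.

\bibitem{BEG15}
L.~Barenboim, M.~Elkin, and C.~Gavoille.
A fast network-decomposition algorithm and its applications to constant-time distributed computation.
arXiv:1505.05697, 2015.

\bibitem{BM21}
L.~Barenboim and T.~Maimon.
Deterministic logarithmic completeness in the distributed sleeping model.
In \emph{DISC}, 2021. arXiv:2108.01963.

\bibitem{Broder97}
A.~Z. Broder.
On the resemblance and containment of documents.
In \emph{Compression and Complexity of Sequences}, 1997.

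\bibitem{CFGUZ19}
Y.-J. Chang, M.~Fischer, M.~Ghaffari, J.~Uitto, and Y.~Zheng.
The complexity of $(\Delta+1)$ coloring in congested clique, massively parallel computation, and centralized local computation.
In \emph{PODC}, 2019.

\bibitem{CGP20}
S.~Chatterjee, R.~Gmyr, and G.~Pandurangan.
Sleeping is efficient: MIS in $O(1)$-rounds node-averaged awake complexity.
In \emph{PODC}, 2020. arXiv:2006.07449.

\bibitem{Clarkson95}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{J. ACM}, 42(2), 1995.

\bibitem{Cohen97}
E.~Cohen.
Size-estimation framework with applications to transitive closure and reachability.
\emph{J. Comput. Syst. Sci.}, 55(3), 1997.

\bibitem{DFRZ24}
F.~Dufoulon, P.~Fraigniaud, M.~Rabie, and H.~Zheng.
Distributed coloring in the SLEEPING model.
arXiv:2405.10058, 2024.

\bibitem{DMP23}
F.~Dufoulon, W.~K. Moses~Jr., and G.~Pandurangan.
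Distributed MIS in $O(\log\log n)$ awake complexity.
In \emph{PODC}, 2023. arXiv:2204.08359.

\bibitem{EN16}
M.~Elkin and O.~Neiman.
Distributed strong diameter network decomposition.
In \emph{PODC}, 2016.

\bibitem{HKNT22}
M.~M. Halld\'orsson, F.~Kuhn, A.~Nolin, and T.~Tonoyan.
Near-optimal distributed degree+1 coloring.
In \emph{STOC}, 2022. arXiv:2112.00604.

\bibitem{HNT21}
M.~M. Halld\'orsson, A.~Nolin, and T.~Tonoyan.
Ultrafast distributed coloring of high degree graphs.
arXiv:2105.04700, 2021.

\bibitem{Linial92}
N.~Linial.
Locality in distributed graph algorithms.
\emph{SIAM J. Comput.}, 21(1), 1992.

\bibitem{LS93}
N.~Linial and M.~Saks.
Low diameter graph decompositions.
\emph{Combinatorica}, 13(4), 1993.

\bibitem{SW10}
J.~Schneider and R.~Wattenhofer.
A new technique for distributed symmetry breaking.
In \emph{PODC}, 2010.

\end{thebibliography}

\end{document}
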